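# Decision-Point Safe Policy Improvement without Counting the Decision Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement asks for a policy, learned from logged trajectories, that is unlikely to do much worse than the policy that logged them. Decision Points RL (DPRL) departs from the behavior only at state-action pairs seen at least $N_\wedge$ times. Its guarantee contains the logarithm of the number $C(N_\wedge)$ of such pairs, so it weakens without limit as coverage grows. We remove this dependence. For greedy DPRL, with unchanged estimates and no sample splitting, we replace $\log C(N_\wedge)$ by $\log(|\mathcal A|H)$ up to constants, where $H=1/(1-\gamma)$. For DPRL with any planner, we replace it by $H\log|\mathcal A|$. Neither bound depends on the state space or the dataset size, and we prove that both are tight. The main step is a concentration inequality for adaptively chosen Monte Carlo estimates, proved through two-party communication.

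## 1 Introduction

Batch reinforcement learning learns from a fixed set of trajectories collected by a behavior policy $\pi_b$. When the learned policy will replace an expert, one wants a bound on how much worse it can be. This is the goal of safe policy improvement (SPI).

The DPRL algorithm of Sharma et al. (2025) does this without knowing $\pi_b$. It recommends an action only if that action has at least $N_\wedge$ observations and a nonnegative estimated advantage, and otherwise it defers. Their main theorem states that, with probability at least $1-\delta$,

$$\rho(\pi_{\rm DP})-\rho(\pi_b)\ \ge\ -\frac{V_{\max}}{1-\gamma}\sqrt{\frac1{N_\wedge}\log\frac{C(N_\wedge)}{\delta}},\tag{1}$$

where $C(N_\wedge)$ counts the pairs that reach the threshold. This bound pays for every well-observed pair, although a deployed policy consults few of them in any one episode. The obstacle to a better bound is that earlier estimates determine which later ones are consulted, and all are computed from the same trajectories.

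We show that a union bound over only the estimates actually consulted is valid, up to a polynomial factor inside the logarithm. For greedy DPRL this gives

$$\rho(\pi)-\rho(\pi_b)\ \ge\ -\frac{16V_{\max}}{1-\gamma}\sqrt{\frac1{N_\wedge}\log\frac{114\,|\mathcal A|}{(1-\gamma)^2\,\delta}}.\tag{2}$$

There are four contributions. (i) We prove a bound of this form for every rule that makes few comparisons per state. For the greedy rule we also bound the gain from below. (ii) We prove the underlying concentration inequality, which needs no added noise, subsampling or held-out data. (iii) We remove $C(N_\wedge)$ for every planner over the DPRL policy class, including the original one. (iv) We give matching lower bounds, which determine the worst-case loss of greedy and planned DPRL up to universal constants.

## 2 Related Work

**Safe Policy Improvement.** Thomas et al. (2015) test a candidate policy on held-out data. SPIBB (Laroche et al., 2019) copies a known baseline on rarely observed pairs, and Simão et al. (2020) allow the baseline to be estimated. Wienhöft et al. (2023) and Engelen et al. (2026) state sharper SPIBB bounds, which still grow with $|\mathcal S|$. Scholl et al. (2022) use Monte Carlo estimates with a union bound over $\mathcal S\times\mathcal A$. The closest work is Sharma et al. (2025), whose estimators, policy class and reduction to advantages we keep.

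**State-Independent and One-Step Methods.** Sparse sampling (Kearns et al., 2002) avoids dependence on $|\mathcal S|$ by drawing fresh simulator samples. Zhao and Qin (2026) avoid it when evaluating a fixed policy, using linear realizability and a separate data block for each stage. Our Theorem 3 borrows the device of fixing the transition noise from Kearns et al. (1999) and Ng and Jordan (2000). Brandfonbrener et al. (2021) observe that one improvement step often exploits estimation error less than iterated planning does. Our bounds quantify such a gap for DPRL.

**Adaptive Data Analysis and Communication.** Bounds based on description length or information (Dwork et al., 2015; Russo and Zou, 2016) give error of order $\sqrt{K/n}$ for an average of $n$ samples after $K$ adaptive binary answers. Randomized answers help (Blanc, 2023), but DPRL compares exact averages. We obtain a logarithmic dependence on $K$ for first-visit returns. The proof combines symmetrization with the protocol of Kremer et al. (1999) for classes of bounded VC dimension. It ends with a set-intersection bound for independent inputs in the spirit of Babai et al. (1986). Tracking the two players' posteriors is standard in information complexity (Braverman et al., 2013), and our Lemma 8 is a martingale analogue of the tail bound of Gavinsky et al. (2015).

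## 3 Background

Consider an MDP with countable state space $\mathcal S$, finite action space $\mathcal A$, a fixed start state and discount $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. Rewards may be random, and every discounted return lies in $[0,V_{\max}]$. The value of a policy at the start state is $\rho(\pi)$, and its normalized discounted state occupancy is $\eta^\pi$. The advantage is $A^{\pi_b}=Q^{\pi_b}-V^{\pi_b}$.

The dataset $\mathcal D$ contains $N$ independent complete trajectories of an unknown stationary policy $\pi_b$. Finite episodes are padded with a zero-reward absorbing state.

An *item* $x$ is a state or a state-action pair. Its mean $\mu(x)$ is $V^{\pi_b}(s)$ or $Q^{\pi_b}(s,a)$, respectively. Let $n(x)$ be the number of trajectories that visit $x$, and let $\Sigma(x)$ be the sum of their returns from the first visit. The estimate is $\hat\mu(x)=\Sigma(x)/n(x)$, also written $\hat V(s)$ or $\hat Q(s,a)$. These are the first-visit quantities used in the proof of (1). Define

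$$\mathcal A^{\rm DP}_s=\{a:\ n(s,a)\ge N_\wedge,\ \hat Q(s,a)\ge\hat V(s)\}.$$

A state is a *decision point* if this set is nonempty. A policy in $\Pi^{\rm DP}$ picks an action from $\mathcal A_s^{\rm DP}$ at each decision point. Elsewhere it outputs DEFER, and $\pi_b$ acts.

The planner DPRL-D cuts each trajectory at its first visits to decision points. It treats the pieces as transitions of an empirical semi-MDP and returns a member of $\Pi^{\rm DP}$ that is optimal in this model. We let the last piece end in a terminal state of value zero. This convention matters only for Theorem 4(b).

## 4 Challenges with Prior Analyses

**Illustrative Example.** Suppose the start state leads uniformly to one of $M$ states, each offering two final actions that $\pi_b$ takes equally often. With $N=4MN_\wedge$, the count $C(N_\wedge)$ is typically of order $M$. So (1) becomes vacuous as $M\to\infty$, although an episode meets only one of these decisions and the data per decision is unchanged.

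**Adaptivity.** In that example, the state reached is independent of the data. In general, each recommendation affects the next state and may steer the policy toward an overestimated action. A union bound over all action sequences costs $H\log|\mathcal A|$, and Theorem 4 shows that a planner can incur this cost. Doing better for the greedy rule requires showing that it cannot steer so effectively, even though each estimate it consults may involve all $N$ trajectories.

## 5 Method

We describe rules by how they access the data.

**Comparisons.** A *comparison* names two items $x,x'$ and a polynomial $g$ of degree at most two. It returns whether

$$g\big(n(x),\Sigma(x),n(x'),\Sigma(x')\big)\ge0.$$

The test $n(x)\ge N_\wedge$ is a comparison. When both counts are positive, so is $\hat\mu(x)-\hat\mu(x')\ge\tau$, after clearing denominators.

**Local Rules.** A *$k$-local rule with margin $\tau\ge0$* assigns to each state $s$ a decision tree of depth at most $k$, fixed before $\mathcal D$ is seen. Internal nodes are comparisons, and each leaf is an action or DEFER. A leaf $a$ may be reached only after the following two tests have been made and passed:

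$$n(s,a)\ge N_\wedge,\qquad \hat Q(s,a)-\hat V(s)\ge\tau.\tag{3}$$

**Greedy Rule.** Test the count of every action. Among those that pass, find the one with the largest $\hat Q$, breaking ties in a fixed order. Recommend it if it satisfies (3), and otherwise defer. This rule is $2|\mathcal A|$-local. For $\tau=0$ it is the initial policy of DPRL-D, and it is also the rule that Sharma et al. apply to neighborhoods in continuous spaces.

**Plan, Then Check.** Let any planner propose one action per state from a separate, independent batch, and accept a proposal if it satisfies (3) on $\mathcal D$. Conditional on the separate batch, this rule is $2$-local.

## 6 Analysis

Our main result bounds the loss of every local rule. Let $A^\star(s)$ be the maximum of $0$ and the true advantages of the actions with $n(s,a)\ge N_\wedge$.

**Theorem 1 (Local DPRL).** *Let $\pi$ be produced by a $k$-local rule with margin $\tau\ge 0$. Let $\delta\in(0,1)$ and $\Lambda=\log(57kH^2/\delta)$. With probability at least $1-\delta$,*

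$$\rho(\pi)-\rho(\pi_b)\ge-\zeta,\qquad \zeta=\frac{HV_{\max}}{\sqrt{N_\wedge}}\min\left\{16\sqrt\Lambda,\ \ 8\exp\Big(\Lambda-\frac{N_\wedge\tau^2}{256V_{\max}^2}\Big)\right\}.$$

*For the greedy rule, on the same event,*

$$\rho(\pi)-\rho(\pi_b)\ge H\,\mathbb E_{s\sim\eta^\pi}\big[(A^\star(s)-2\tau)_+\big]-\zeta.$$

It follows from the next inequality.

**Theorem 2 (Adaptive Concentration).** *Fix a decision tree that makes at most $K\ge1$ comparisons on $\mathcal D$, and let $m\ge1$ and $\epsilon>0$. The probability that its run names an item $x$ with $n(x)\ge m$ and $|\hat\mu(x)-\mu(x)|\ge\epsilon V_{\max}$ is at most*

$$400\,H^2K^2\,e^{-m\epsilon^2/32}.$$

**Proof sketch.** Deal the trajectories at random to two players. An item that is badly estimated on $\mathcal D$ usually looks bad to both. The players can simulate a comparison with a number of bits that does not depend on $N$. A tree that finds a bad item therefore gives a short protocol for finding a common element of two independent, sparse random sets. First-visit returns of distinct items are nearly orthogonal, so a short message can make only a few items likely to lie in the sender's set. Each of these is still unlikely to lie in the receiver's set. This proves Theorem 2. For Theorem 1, once the randomness of deployment is fixed, $t$ steps of a local rule form a tree of depth at most $kt$. Appendix A gives the full proofs.

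**Discussion.** Taking $k=2|\mathcal A|$ and $\tau=0$ gives (2). The second inequality shows that the greedy rule collects, up to $\zeta$, the best well-observed advantage along its own path. For plan-then-check, even $|\mathcal A|$ disappears from the bound. For any $\alpha\in(0,1]$, the margin

$$\tau=16V_{\max}\sqrt{\big(\Lambda+\log(8H/\alpha)\big)/N_\wedge}$$

gives $\zeta\le\alpha V_{\max}/\sqrt{N_\wedge}$. The horizon then enters only through a logarithm in the margin.

**Arbitrary planners.** A planner that reuses $\mathcal D$ need not be local. Its loss is nevertheless bounded independently of $C(N_\wedge)$.

**Theorem 3 (Planned DPRL).** *With probability at least $1-\delta$, every $\pi\in\Pi^{\rm DP}$, including the output of DPRL-D, satisfies*

$$\rho(\pi)-\rho(\pi_b)\ge-2HV_{\max}\sqrt{\frac{H\log|\mathcal A|+\log(4/\delta)}{N_\wedge}}.$$

**Comparison to baselines.** Each bound below has order $HV_{\max}\sqrt{(\kappa+\log(1/\delta))/N_\wedge}$. Appendix B records the SPIBB bounds.

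| Result | Needs $\pi_b$ | $\kappa$ |
|---|---|---|
| Laroche et al. (2019) | yes | $\lvert\mathcal S\rvert+\log\lvert\mathcal A\rvert$ |
| Wienhöft et al. (2023), Engelen et al. (2026), as stated | yes | $\log(\lvert\mathcal S\rvert\lvert\mathcal A\rvert)$ |
| Sharma et al. (2025), as stated | no | $\log C(N_\wedge)$ |
| Theorem 3, any planner | no | $H\log\lvert\mathcal A\rvert$ |
| Theorem 1, greedy | no | $\log(\lvert\mathcal A\rvert H)$ |
| Theorem 1, plan then check | no | $\log H$ |

The argument for (1) uses only membership in $\Pi^{\rm DP}$, so (1) is also the earlier bound for the greedy rule. For fixed $H$ and $|\mathcal A|$, the first three entries are unbounded and the last three are constant. That argument takes a union bound over a set of pairs that is itself random. Our proofs use neither this step nor (1).

## 7 Worst-Case Evaluation

We evaluate the two upper bounds on explicit families of MDPs.

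**Theorem 4 (Tightness).** *There is a universal $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $N_\wedge\ge1$ and $\delta\in(0,1/200]$. In each case below, there are a finite MDP, a behavior policy and a dataset size for which the stated loss occurs with probability greater than $\delta$.*

*(a) For every $|\mathcal A|\ge2$, the greedy rule with $\tau=0$ loses at least*

$$cV_{\max}\min\Big\{1,\ H\sqrt{\log(|\mathcal A|H/\delta)/N_\wedge}\Big\}.$$

*(b) For every $|\mathcal A|\ge3$, DPRL-D loses at least*

$$cV_{\max}\min\Big\{1,\ H\sqrt{(H\log|\mathcal A|+\log(1/\delta))/N_\wedge}\Big\}.$$

**Both bounds have the right order.** No loss exceeds $V_{\max}$, so (a) matches (2) and (b) matches Theorem 3 in every parameter.

**Planning on the same data has a cost.** Both constructions use slightly harmful self-loops that can look good by chance (Appendix C). On a chain, the greedy rule meets about $|\mathcal A|H$ of them. On a tree, the planner searches exponentially many. For fixed $|\mathcal A|\geq 3$ and $\delta$, and large $N_\wedge$, the worst-case losses differ by a factor of order $\sqrt{H/\log H}$.

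## 8 Limitations and Discussion

The improvement over (1) is in order of growth. Our constants are larger, so the expression in (1) remains numerically smaller unless $C(N_\wedge)$ is extremely large. Theorem 4 concerns two specific algorithms and is not a minimax bound over all SPI methods. Like (1), our guarantees are for a fixed start state. The proof of Theorem 2 uses that each time step belongs to one state and one pair, so it does not cover overlapping neighborhoods in continuous spaces.

## 9 Conclusion and Future Work

The safety of DPRL can be bounded without reference to the number of decision points. The worst-case cost of selection is $\log(|\mathcal A|H)$ for the greedy rule and $H\log|\mathcal A|$ for the planner. It remains open whether the local bound extends to continuous states under a local dimension assumption.

## A Proofs

In this appendix we rescale so that $V_{\max}=1$. We use two published results, along with Hoeffding's lemma and inequality.

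**Lemma 5 (Performance Difference; Kakade and Langford, 2002).** *For a stationary policy $\pi$, let $\bar A(s)=\sum_a\pi(a|s)A^{\pi_b}(s,a)$. Then $\rho(\pi)-\rho(\pi_b)=H\,\mathbb E_{s\sim\eta^\pi}\bar A(s)$.*

Note that $\bar A(s)=0$ wherever $\pi$ defers.

**Lemma 6 (Packing; Haussler, 1995).** *Let $\nu$ be a probability measure and $\beta\in(0,1]$. In a class of measurable sets of VC dimension at most $d$, any family with pairwise distances $\nu(F\triangle F')>\beta$ has at most $e(d+1)(2e/\beta)^d$ members.*

Fix $\mathcal X$ to be either $\mathcal S$ or $\mathcal S\times\mathcal A$. For one trajectory, let $I(x)$ indicate a visit to $x$. Let $\xi(x)$ be the first-visit return minus $\mu(x)$ if $x$ is visited, and $0$ otherwise.

**Lemma 7 (Near Orthogonality).** *For every finitely supported $w:\mathcal X\to\mathbb R$,*

$$\mathbb E\exp\Big(\sum_xw_x\xi(x)-\frac{H^2}{8}\sum_xw_x^2I(x)\Big)\le1.$$

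**Proof.** Let $X_t\in\mathcal X$ be the item at time $t$, let $\mathcal G_t$ be the history up to $X_t$, and let $G_t$ be the return from time $t$. Put

$$M_t=R_t+\gamma\mu(X_{t+1})-\mu(X_t)=\mathbb E[G_t|\mathcal G_{t+1}]-\mathbb E[G_t|\mathcal G_t].$$

Given $\mathcal G_t$, this variable is centered and lies in an interval of length one. Telescoping gives $G_t-\mu(X_t)=\sum_{u\ge t}\gamma^{u-t}M_u$.

Let $z_t=w_{X_t}$ if $t$ is the first visit to $X_t$, and $z_t=0$ otherwise. Then $b_u=\sum_{t\le u}\gamma^{u-t}z_t$ is bounded and $\mathcal G_u$-measurable, and

$$\sum_xw_x\xi(x)=\sum_ub_uM_u,\qquad \sum_ub_u^2\le H^2\sum_tz_t^2=H^2\sum_xw_x^2I(x).$$

The first series converges absolutely, and the inequality is Young's convolution inequality. By Hoeffding's lemma, $\exp\sum_{u<t}(b_uM_u-b_u^2/8)$ is a supermartingale. Fatou's lemma finishes the proof. ∎

Fix $|\lambda|\le1/4$ and $\ell>0$, and put $\beta=e^{-\ell}$. For a batch of independent trajectories indexed by $i$, define

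$$L(x)=\sum_i\big(\lambda\xi_i(x)-\lambda^2I_i(x)\big),\qquad\mathcal B=\{x\in\mathcal X:L(x)\ge\ell\}.\tag{4}$$

We call $\mathcal B$ the *bad set* of the batch.

**Lemma 8 (Conditioning Exposes Few Bad Items).** *For any fixed batch size and any event $\mathcal E$ of positive probability,*

$$\sum_{x\in\mathcal X}\big(\Pr[x\in\mathcal B\mid\mathcal E]-\beta\big)_+\le H^2\log\frac1{\Pr[\mathcal E]}.$$

**Proof.** For $|\xi|\le1$ we have

$$e^{\lambda\xi-\lambda^2}\le1+\lambda\xi-\lambda^2/8.\tag{5}$$

Indeed, $z=\lambda\xi-\lambda^2$ lies in $[-\tfrac54|\lambda|,|\lambda|]$. So $e^z-1-z$ is at most $\frac{25}{32}\lambda^2$ if $z\le0$, and at most $\frac12e^{1/4}\lambda^2$ if $z>0$. Both are at most $\frac78\lambda^2$.

Set $f_0(x)=\beta$. If $f_{i-1}(x)<1$, put $f_i(x)=f_{i-1}(x)e^{\lambda\xi_i(x)-\lambda^2I_i(x)}$. Otherwise put $f_i(x)=f_{i-1}(x)$. The final value is at least $1$ for every $x\in\mathcal B$.

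Fix a finite $J\subset\mathcal X$ and let $F_i=\sum_{x\in J}f_i(x)$. Define

$$w_x=\lambda H^{-2}f_{i-1}(x)\,\mathbf 1\{x\in J,\ f_{i-1}(x)<1\},$$

which depends only on earlier trajectories. By (5), and since $f^2\le f$ on $[0,1]$,

$$\frac{F_i-F_{i-1}}{H^2}\le\sum_xw_x\xi_i(x)-\frac{H^2}8\sum_xw_x^2I_i(x).$$

By Lemma 7, $e^{F_i/H^2}$ is a supermartingale. Hence $\mathbb E\,e^{|\mathcal B\cap J|/H^2}\le e^{\beta|J|/H^2}$. Jensen's inequality conditional on $\mathcal E$ now gives

$$\mathbb E\big[|\mathcal B\cap J|\ \big|\ \mathcal E\big]\le\beta|J|+H^2\log(1/\Pr[\mathcal E]).$$

Take the supremum over finite subsets $J$ of $\{x:\Pr[x\in\mathcal B|\mathcal E]>\beta\}$. ∎

**Lemma 9 (Finding a Common Bad Item).** *Two players hold independent batches $\mathcal D_1,\mathcal D_2$ with bad sets $\mathcal B_1,\mathcal B_2$. They alternately send $q$ messages in total, each a function of the sender's batch and the earlier messages. Suppose there are at most $e^B$ possible transcripts, and the transcript determines a set $\mathcal Y$ of at most $y$ items. Then*

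$$\Pr[\mathcal Y\cap\mathcal B_1\cap\mathcal B_2\ne\emptyset]\le4y\beta^2+4\beta H^2qB.$$

**Proof.** Let $\Gamma_r$ consist of the first $r$ messages. Each value of $\Gamma_r$ corresponds to an event $\mathcal E_1\cap\mathcal E_2$, where $\mathcal E_j$ depends only on $\mathcal D_j$. The batches therefore remain independent given $\Gamma_r$. Put

$$u_r(x)=\Pr[x\in\mathcal B_1|\Gamma_r]=\Pr[x\in\mathcal B_1|\mathcal E_1],$$

and define $v_r(x)$ in the same way for player 2. Then $\Pr[x\in\mathcal B_1\cap\mathcal B_2|\Gamma_r]=u_r(x)v_r(x)$, and a message changes only the sender's factor. Lemma 8 with the sure event gives $u_0,v_0\le\beta$.

Let $r(x)$ be the first $r$ with $\max\{u_r(x),v_r(x)\}>2\beta$, or $\infty$ if there is none. Conditioning on $\Gamma_q$ shows that the expected number of $x\in\mathcal Y\cap\mathcal B_1\cap\mathcal B_2$ with $r(x)=\infty$ is at most $4y\beta^2$.

Now fix $r\in\{1,\dots,q\}$, and suppose by symmetry that player 1 sends message $r$. If $r(x)=r$, then $v_r(x)=v_{r-1}(x)\le2\beta$ and $u_r(x)>2\beta$. Thus $u_r(x)v_r(x)\le4\beta(u_r(x)-\beta)_+$. The event $r(x)=r$ is determined by $\Gamma_r$, so Lemma 8 yields

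$$\sum_x\Pr[r(x)=r,\ x\in\mathcal B_1\cap\mathcal B_2]\le4\beta H^2\,\mathbb E\log\frac1{\Pr[\mathcal E_1]}\le4\beta H^2B.$$

The last step uses $\Pr[\mathcal E_1]\ge\Pr[\mathcal E_1\cap\mathcal E_2]$ and the fact that $\Gamma_r$ has entropy at most $B$. Sum over $r$. ∎

The next lemma applies the covering protocol of Kremer et al. (1999).

**Lemma 10 (Simulating Comparisons).** *Suppose $\mathcal D$ consists of two independent batches, one held by each player. The players can compute the run of a tree of $K$ comparisons, with error probability at most $K\beta$, using $2K$ alternating messages and at most $e^{K(12+5\ell)}$ transcripts.*

**Proof.** Counts and sums add across batches. A comparison therefore asks whether $g(U+W)\ge0$, where player 1 knows $U\in\mathbb R^4$ and player 2 knows $W\in\mathbb R^4$. Write $F_u=\{w:g(u+w)\ge0\}$.

The class $\{F_u\}$ has VC dimension at most $5$, by the linear algebra argument of Dudley (1978). To see this, note that $g(u+w)-g(w)$ is affine in $w$. Given six points $w_i$, there is a nonzero vector $c$ with $\sum_ic_ih(w_i)=0$ for every affine $h$. This vector has entries of both signs, and $\sum_ic_ig(u+w_i)$ does not depend on $u$. The sum would be positive if $F_u$ selected exactly the points with $c_i>0$, and negative if it selected exactly the others. So the six points are not shattered.

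Condition on the transcript so far. As in Lemma 9, $U$ and $W$ remain independent. Let $\nu$ be the conditional law of $W$, and fix a maximal subfamily of $\{F_u\}$ with pairwise $\nu$-distances greater than $\beta$. By Lemma 6, it has at most $6e(2e/\beta)^5$ members. The protocol is only a proof device, so it may depend on $\nu$.

Player 1 sends the index of the first member $F$ with $\nu(F\triangle F_U)\le\beta$, which exists by maximality. Player 2 replies with $\mathbf 1\{W\in F\}$, and both move down the tree accordingly. The reply is wrong with conditional probability at most $\beta$. Each exchange has at most $12e(2e/\beta)^5\le e^{12+5\ell}$ outcomes. Repeat $K$ times, sending constant messages once a leaf is reached. ∎

### Proof of Theorem 2

Put $\ell=m\epsilon^2/16$. We may assume $\epsilon\le1$ and $\ell\ge4$, since the claim is otherwise trivial. Fix $\mathcal X$ and a sign $\sigma\in\{-1,1\}$, and set $\lambda=\sigma\epsilon/4$, so that $\ell=m\lambda^2$.

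Let $\mathcal Y(\mathcal D)$ be the set of items of $\mathcal X$ named in the run. It has at most $2K$ elements. Let $\mathcal F$ be the event that it contains an $x$ with $n(x)\ge m$ and $\sigma(\hat\mu(x)-\mu(x))\ge\epsilon$.

Assign the trajectories to two players by independent fair coins, and define $L_j$ and $\mathcal B_j$ by (4). Fix $\mathcal D\in\mathcal F$, take the first such $x$, and write $n=n(x)$. Then

$$L_1(x)+L_2(x)\ge n(\epsilon^2/4-\lambda^2)=3n\lambda^2.$$

Over the coins, $L_1(x)-L_2(x)$ is centered with variance at most $\frac{25}{16}n\lambda^2$. Since $n\lambda^2\ge4$, Chebyshev's inequality gives $|L_1(x)-L_2(x)|\le n\lambda^2$ with probability at least $1/2$. In that case both $L_j(x)\ge n\lambda^2\ge\ell$. Therefore

$$\Pr[\mathcal F]\le2\Pr[\mathcal Y(\mathcal D)\cap\mathcal B_1\cap\mathcal B_2\ne\emptyset].$$

Now condition on the coins instead. The two batches are then independent and have fixed sizes. Applying Lemma 9 to the protocol of Lemma 10 gives

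$$\Pr[\mathcal Y(\mathcal D)\cap\mathcal B_1\cap\mathcal B_2\ne\emptyset]\le K\beta+8K\beta^2+8\beta H^2K^2(12+5\ell)\le65H^2K^2\ell e^{-\ell},$$

where we used $\ell\ge4$. Sum over the two signs and the two choices of $\mathcal X$. The total is at most $520H^2K^2\ell e^{-\ell}$. Since $\ell e^{-\ell/2}\le2/e$, this is at most $400H^2K^2e^{-\ell/2}$. ∎

### Proof of Theorem 1

Write $m=N_\wedge$. Let $\Delta(s)$ be the largest error $|\hat\mu(x)-\mu(x)|$ among items with $n(x)\ge m$ that are named when the rule runs at $s$. Set $\Delta(s)=0$ if there are none.

*Errors along the deployed path.* Generate a run $S_0,S_1,\dots$ of $\pi$ from a sequence $\omega$ of uniform variables independent of $\mathcal D$. These variables drive the transitions and the actions of $\pi_b$ after a deferral. For fixed $\omega$, the state $S_{t+1}$ is determined by $S_t$ and the leaf reached there. The comparisons at $S_0,\dots,S_t$ thus form the run of one fixed tree of depth at most $k(t+1)$.

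Let $T$ be independent of $(\mathcal D,\omega)$, with $\Pr[T=t]=(1-\gamma)\gamma^t$. Then $S_T\sim\eta^\pi$ given $\mathcal D$, and $\mathbb E(T+1)^2\le2H^2$. Applying Theorem 2 conditionally on $(\omega,T)$ gives

$$\Pr[\Delta(S_T)\ge\epsilon]\le800k^2H^4e^{-m\epsilon^2/32}.$$

So $Z=e^{m\Delta(S_T)^2/64}$ satisfies $\Pr[Z\ge z]\le\min\{1,800k^2H^4/z^2\}$ for all $z>0$. Integrating gives $\mathbb EZ\le2\sqrt{800}\,kH^2\le57kH^2$. By Markov's inequality, with probability at least $1-\delta$ over $\mathcal D$,

$$\mathbb E_{s\sim\eta^\pi}\,e^{m\Delta(s)^2/64}\le e^\Lambda.\tag{6}$$

*Safety.* If the rule recommends $a$ at $s$, then both $s$ and $(s,a)$ are named and have count at least $m$. So (3) gives $A^{\pi_b}(s,a)\ge\tau-2\Delta(s)$. Hence $\bar A(s)\ge-(2\Delta(s)-\tau)_+$ at every state. By Lemma 5, it suffices to deduce from (6) that

$$H\,\mathbb E_{\eta^\pi}(2\Delta-\tau)_+\le\zeta.\tag{7}$$

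Jensen's inequality gives $\mathbb E_{\eta^\pi}\Delta\le8\sqrt{\Lambda/m}$, which yields the first term of the minimum. For the second, suppose $\Delta=\tau/2+v$ with $v\ge0$. Using $\Delta^2\ge\tau^2/4+v^2$ and $e^{z^2}\ge2z$, we get

$$e^{m\Delta^2/64}\ge e^{m\tau^2/256}\,v\sqrt m/4.$$

Therefore $(2\Delta-\tau)_+\le8m^{-1/2}e^{-m\tau^2/256}e^{m\Delta^2/64}$ at every state. Taking expectations completes (7).

*Gain.* The greedy rule names every pair at $s$, and it names $s$ whenever some action passes the count test. If it recommends $a$, then $a$ maximizes $\hat Q$ among the actions that pass, so

$$A^{\pi_b}(s,a)\ge\max\{\tau,A^\star(s)\}-2\Delta(s).$$

If it defers, then $A^\star(s)\le\tau+2\Delta(s)$. In both cases,

$$\bar A(s)\ge(A^\star(s)-2\tau)_+-(2\Delta(s)-\tau)_+.$$

Apply Lemma 5 and (7). ∎

### Proof of Theorem 3

Take $m$, $\omega$ and $T$ as above. Fix an item $x$ and condition on which trajectories visit it. By the strong Markov property, their first-visit returns are independent with mean $\mu(x)$. Hoeffding's inequality gives

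$$\Pr[n(x)\ge m,\ |\hat\mu(x)-\mu(x)|\ge\epsilon]\le2e^{-2m\epsilon^2}.$$

For fixed $\omega$, at most $|\mathcal A|^t$ states are reachable at time $t$. These states and their pairs make up at most $2|\mathcal A|^{t+1}$ items, chosen independently of $\mathcal D$. Let $\Delta_t$ be the largest error among those with count at least $m$, or $0$ if there are none.

By a union bound, $Z_t=e^{m\Delta_t^2}|\mathcal A|^{-(t+1)/2}$ satisfies $\Pr[Z_t\ge z]\le\min\{1,4/z^2\}$. So $\mathbb EZ_T\le4$, and $\mathbb E[Z_T|\mathcal D]\le4/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality and $\mathbb E(T+1)=H$ give

$$m\,\mathbb E[\Delta_T^2|\mathcal D]\le\tfrac H2\log|\mathcal A|+\log(4/\delta).$$

Every $\pi\in\Pi^{\rm DP}$ has $\bar A(S_t)\ge-2\Delta_t$ along its run. Lemma 5 and the Cauchy–Schwarz inequality finish the proof. ∎

## B Bounds in Prior Work

These bounds are quoted for comparison and are not used in our proofs. We omit the gain in the empirical model, which each subtracts from its loss.

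Laroche et al. (2019) bound the loss of SPIBB by $4HV_{\max}\varepsilon$, where

$$\varepsilon=\sqrt{\frac2{N_\wedge}\log\frac{2|\mathcal S||\mathcal A|2^{|\mathcal S|}}\delta}.$$

Wienhöft et al. (2023, Theorem 3) state the same bound with the logarithm replaced by $\log(8|\mathcal S|^2|\mathcal A|^2/\delta)$. Their beta-function refinement uses confidence level $\delta/(|\mathcal S|^2|\mathcal A|^2)$. For rewards bounded by $R_{\max}$, Engelen et al. (2026, Theorem 3.1) state the loss

$$\frac{4R_{\max}}{1-\gamma}-\frac{(4-2\varepsilon)R_{\max}}{1-\gamma(1-\varepsilon/2)},$$

and combine it with these choices of $\varepsilon$. For fixed $N_\wedge$, all of these bounds become vacuous as $|\mathcal S|\to\infty$.

## C Details about the Synthetic MDPs: Proof of Theorem 4

Write $m=N_\wedge$, $d=\lfloor H\rfloor$ and $\mathcal A=\{0,1,\dots,b\}$. Let $\epsilon\in(0,1/2]$ be chosen below, and put $h=\min\{1,H\epsilon\}$.

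A *sink of value $v\in[-1,1]$* is an absorbing state that pays $(1-\gamma)v$ per step. All other rewards are zero. Adding $1-\gamma$ to every reward gives an MDP as in Section 3 with $V_{\max}=2$. This shifts all true and estimated values by one and changes neither algorithm's choices, so we work with the centered rewards.

**Construction.** At a *trap state* of depth $j\le d$, each action $1,\dots,b$ is a *trap*. A trap keeps the state unchanged with probability $1-\epsilon$, and otherwise moves to a sink of value $-\gamma^{d-j+1}$. The behavior plays each trap with probability $p$, and otherwise plays $0$. At depth $d$, action $0$ moves to a sink of value $+1$ or $-1$ with equal probability.

- For (a), take a chain of trap states at depths $0,\dots,d$, joined by action $0$. Set $p=2m/N$. There are $J=b(d+1)$ traps.
- For (b), take a complete $b$-ary tree of depth $d$ whose leaves are trap states. At an inner node, actions $1,\dots,b$ lead to the children, action $0$ leads to a sink of value $-h/100$, and the behavior is uniform. Set $p=2m|\mathcal A|^d/N$. There are $J=b^{d+1}$ traps.

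The start state is the state of depth $0$. We let $N\to\infty$ with the MDP fixed.

**The estimates.** The probability that some trajectory plays traps more than once is $O(Np^2)\to0$. Otherwise, each return observed at a trap of depth $j$ is $\pm\gamma^{d-j+2}$. By the Poisson limit of the multinomial distribution, the numbers $n^+,n^-$ of positive and negative returns at all the traps converge jointly to independent Poisson variables. Their means are $m(1-\epsilon)$ and $m(1+\epsilon)$, respectively.

At trap states, $\hat V(s)$ and $\hat Q(s,0)$ tend to $0$ in probability. In the tree, the limiting value of each node lies in $(-h/100,0]$. At an inner node, the actions $1,\dots,b$ therefore share one limiting value, strictly above that of action $0$. So with probability tending to one, $\mathcal A^{\rm DP}_s=\{1,\dots,b\}$ at every inner node.

**A lucky trap causes a loss.** Call a trap *lucky* if $n^++n^-\ge m$ and $n^+>n^-$. Its estimate is at least $\gamma^{d+2}/(n^++n^-)$, and the counts are bounded in probability. Outside an event of vanishing probability, a lucky trap thus belongs to $\mathcal A_s^{\rm DP}$ and beats all the estimates that tend to $0$. Suppose a lucky trap exists.

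In (a), the greedy rule recommends a trap at some state. Before the first such state it plays $0$ or defers, so its run goes straight there with probability $1-O(p)$.

In (b), the semi-MDP value of a trap equals its Monte Carlo estimate. This holds because returning to a leaf does not cut the trajectory, and sinks are valued exactly. The semi-MDP value of action $0$ at a leaf tends to $0$, as does that of entering a leaf that is not a decision point. All leaves have the same depth, so the planner walks to a leaf and plays a trap.

In both cases, the learned policy repeats its trap until absorption. Since $\gamma^{d+2}\ge1/16$ for $\gamma\ge1/2$,

$$\rho(\pi)=-\frac{\gamma^{d+2}\epsilon}{1-\gamma+\gamma\epsilon}+o(1)\le-\frac h{32}+o(1).$$

Also $\rho(\pi_b)\ge-h/100-o(1)$. For large $N$, the loss is at least $h/50$.

**A lucky trap is likely enough.** Let $P_\epsilon$ be the limiting law of $(n^+,n^-)$. Under $P_0$, the total is Poisson with mean $2m$, so it is at least $m$ with probability at least $2/3$ by Cantelli's inequality. Given any positive total, $n^+>n^-$ has probability at least $1/4$. Thus $P_0(\text{lucky})\ge1/6$. The Cauchy–Schwarz inequality gives

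$$\frac1{36}\le P_\epsilon(\text{lucky})\sum_{z}\frac{P_0(z)^2}{P_\epsilon(z)}=P_\epsilon(\text{lucky})\,e^{2m\epsilon^2/(1-\epsilon^2)}\le P_\epsilon(\text{lucky})\,e^{3m\epsilon^2}.$$

Choose

$$\epsilon=\min\Big\{\tfrac12,\ \sqrt{\log(J/(100\delta))/(3m)}\Big\}.$$

The limiting probability that some trap is lucky is then at least $1-e^{-100\delta/36}\ge2\delta$. For large $N$, the loss is therefore at least $h/50$ with probability greater than $\delta$.

Since $H\ge2$, we have $h=\min\{1,H\sqrt{\log(J/(100\delta))/(3m)}\}$. Since $J/\delta\ge200$, we also have $\log(J/(100\delta))\ge\frac18\log(J/\delta)$. Finally, $J\ge|\mathcal A|H/2$ in (a), and $\log J\ge\frac12H\log|\mathcal A|$ in (b). This gives both claims. ∎
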